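\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts, amsmath, amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\eps}{\varepsilon}
\newcommand{\emax}{\varepsilon_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Unique Noise-Free Equilibria for Privacy Constrained Communication of Sources with Conditional Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the Stackelberg game of Akyol, Langbort and Ba\c{s}ar, in which a transmitter describes a source $X$ under mean squared error while limiting the mutual information between the reconstruction and a private variable $\theta$. For a jointly Gaussian scalar pair, they found an essentially unique equilibrium that is linear and adds no noise. We allow any square integrable $X\in\R^d$ and any $\theta$ in a Polish space, at leakage levels strictly between $0$ and $I(\theta;X)$. We first characterize all equilibria through convex potentials and show that the reconstruction error is sub-Gaussian. If $X$ has a density given $\theta$, the equilibrium is unique, noise-free, and invertible given $\theta$. Next, we study linearity for such sources. Gaussian vectors reduce to a matrix equation, and a scalar pair has affine equilibria at two levels if and only if it is jointly Gaussian. Finally, for a given variance and a given finite conditional differential entropy, we show that isotropic Gaussian sources, and only these, have the largest equilibrium distortion.
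\end{abstract}

\section{Introduction}
This paper concerns a transmitter who wants a receiver to estimate a source $X$ accurately, but who must limit what the estimate discloses about a private variable $\theta$. The transmitter sees both variables and commits to an encoder. The receiver cares only about accuracy. Akyol, Langbort and Ba\c{s}ar \cite[Theorem 2]{ALB} solved this game for jointly Gaussian scalars: the essentially unique equilibrium sends $X+\alpha\theta$, and added noise is strictly harmful. Which of these conclusions depend on Gaussianity? What replaces the linear encoder for other sources? And what does the Gaussian trade-off say about them?

The game is a commitment version of the model of Crawford and Sobel \cite{CS}. Its value is the privacy-distortion function of Rebollo-Monedero, Forn\'e and Domingo-Ferrer \cite{RFD}, who proved convexity and a Shannon-type lower bound. Tripathy, Wang and Ishwar \cite{TWI} gave closed forms for several Gaussian models and a numerical method for other sources. Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} solved the game for Gaussian vectors when privacy is measured by mean squared error instead of entropy.

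For non-Gaussian sources, the closest results use optimal transport. At zero leakage the solution is a Wasserstein barycenter \cite{AC,CDHOP,LLR}. For scalar outputs and finitely many values of $\theta$, transport maps also solve relaxations in which dependence is measured by a Wasserstein or total variation distance \cite{CSch,GL,WZW}. These results do not cover a mutual information budget. With such a budget, the Lagrangian is a barycenter problem for unbalanced transport \cite{LMS,CPSV}. A related problem restricted to Gaussian barycenters is studied in \cite{YZ}.

For square integrable $X$ and leakage strictly between $0$ and $I(\theta;X)$, we prove the following.
\begin{itemize}
\item We give necessary and sufficient conditions for equilibrium. They imply that the error is sub-Gaussian, whatever the tails of the source. If $X$ has a density given $\theta$, they imply that the equilibrium is unique and noise-free, and that the reconstruction has a density (Theorem \ref{th:main}).
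\item For sources with conditional densities, we show that an affine equilibrium forces an independent Gaussian error (Theorem \ref{th:lin}). This solves the vector Gaussian case and identifies all scalar pairs with an affine equilibrium.
\item If moreover $h(X|\theta)$ is finite, we find a quantity that is monotone along the trade-off curve. It turns the Gaussian curve of \cite{ALB} into a sharp upper bound for all these sources (Theorem \ref{th:worst}).
\end{itemize}

Our equilibrium conditions combine those of rate-distortion theory \cite{Csi} with those of entropy-transport problems \cite{LMS}. Obtaining a deterministic map from a convex potential is Brenier's idea \cite{Bre}, and the entropy comparison follows McCann's method \cite{McC}. The additional ingredient is a second-order inequality for the potentials (Lemma \ref{lem:second}), which needs no smoothness of the source.

\section{Preliminaries}
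\subsection{Notation}
Logarithms are natural, $h$ is differential entropy, $\Id$ is the identity matrix, and $\preceq$ is the semidefinite order on symmetric matrices. The convex conjugate of $u$ is $u^*$, and its subdifferential is $\partial u$. We use four standard facts.
\begin{itemize}
\item[(F1)] A finite convex function is differentiable wherever its partial derivatives exist. A proper convex function is differentiable at Lebesgue-almost every point where it is finite \cite[Sec.~25]{Roc}.
\item[(F2)] A finite convex function on $\R^d$ has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a positive semidefinite matrix of measures, whose absolutely continuous part has the pointwise Hessian as density \cite[Ch.~6]{EG}.
\item[(F3)] If $u$ is convex, $V$ has density $q$, and $\nabla u(V)$ has density $p$, then $q(V)=p(\nabla u(V))\det\nabla^2u(V)$ almost surely \cite{McC}, \cite[Theorem 4.8]{Vil}.
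\item[(F4)] If a finite measure $\gamma$ on $\R^d$ is singular with respect to Lebesgue measure, then $\rho^{-d}\gamma(B(y,\rho))\to\infty$ as $\rho\downarrow0$ for $\gamma$-almost every $y$ \cite[Theorem 7.15]{Rud}.
\end{itemize}

\subsection{Setting: General Sources}
Let $\theta$ have law $\pi$ on a Polish space $\Theta$. Let $X\in\R^d$ be square integrable, with conditional law $\mu_t$ given $\theta=t$. Put
$$\sigma^2=\tfrac1d\E|X-\E X|^2,\qquad \emax=I(\theta;X)\in[0,\infty].$$
We call the source \emph{regular} if $\mu_t$ has a Lebesgue density for $\pi$-almost every $t$.

An encoder is a Markov kernel from $(X,\theta)$ to a message $Y$ in a standard Borel space. The receiver's best response is $\hat X=\E[X|Y]$.

\begin{problem}\label{p1}
Find an encoder that minimizes $\E|X-\hat X|^2$ subject to $I(\theta;\hat X)\le\eps$.
\end{problem}

When $h(\theta)$ is finite, the constraint is the conditional entropy constraint $h(\theta|\hat X)\ge h(\theta)-\eps$ of \cite{ALB}. We call an optimal $\hat X$ an \emph{equilibrium}. Uniqueness refers to the joint law of $(\theta,X,\hat X)$, so relabelings of the message are ignored. As the next lemma shows, the receiver can be removed from the problem.

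\begin{problem}\label{p2}
Minimize $\E|X-V|^2$ over random vectors $V$ jointly distributed with $(X,\theta)$, subject to $I(\theta;V)\le\eps$.
\end{problem}

Let $D(\eps)$ be the value of Problem \ref{p2}, and write
$$L_\lambda(V)=\tfrac12\E|X-V|^2+\lambda I(\theta;V).$$

\begin{lemma}\label{lem:basic}
For every $\eps\ge0$, Problem \ref{p2} has a minimizer. Its minimizers satisfy $\E[X|V]=V$ and are exactly the equilibria. The function $D$ is convex and continuous. It is positive and strictly decreasing on $[0,\emax)$, and zero for $\eps\ge\emax$.

If $0<\eps<\emax$ and $-2\lambda\in\partial D(\eps)$, then $0<\lambda\le d\sigma^2/(2\eps)$, and every equilibrium has leakage exactly $\eps$ and minimizes $L_\lambda$.
\end{lemma}

\begin{proof}
The laws of $(\theta,X,V)$ with distortion at most $d\sigma^2$ form a tight family. Distortion and mutual information are weakly lower semicontinuous. Hence minimizers exist and $D$ is lower semicontinuous.

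Replacing $V$ by $\E[X|V]$ does not increase leakage, and it strictly reduces distortion unless the two are equal. So a minimizer satisfies $\E[X|V]=V$ and is implemented by sending $Y=V$. Every feasible $\hat X$ in Problem \ref{p1} is feasible in Problem \ref{p2}, so the problems are equivalent.

Distortion is linear and leakage is convex in the kernel. Thus $D$ is convex and, being lower semicontinuous, continuous on $[0,\infty)$. By attainment, $D(\eps)=0$ exactly when $V=X$ is feasible. Fine finite quantizers show that $D(\eps)\to0$ as $\eps\to\infty$. Consequently all subgradients on $(0,\emax)$ are negative, and the constraint is active there.

Finally, $D(\eps')+2\lambda\eps'\ge D(\eps)+2\lambda\eps$ for all $\eps'\ge0$. This shows that an equilibrium minimizes $L_\lambda$, and the choice $\eps'=0$ bounds $\lambda$.
\end{proof}

\section{Main Results}
\subsection{Equilibrium for General Sources}
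Let $V$ have law $\nu$. Take $\lambda>0$ and a real Borel function $u_t(y)$ on $\Theta\times\R^d$ that is convex in $y$. Put
$$f(t,y)=\exp\Big(\frac{u_t(y)-|y|^2/2}{\lambda}\Big).$$
We call $(\lambda,u)$ a \emph{certificate} for $V$ if
\begin{itemize}
\item[(C1)] $\int f(t,y)\,\pi(dt)\le1$ for every $y\in\R^d$;
\item[(C2)] $f$ is the density of $(\theta,V)$ with respect to $\pi\otimes\nu$;
\item[(C3)] $X=\nabla u_\theta(V)$ almost surely.
\end{itemize}
Under (C2), the law of $(\theta,V)$ is equivalent to $\pi\otimes\nu$, and equality holds in (C1) for $\nu$-almost every $y$. The next two lemmas construct a certificate.

\begin{lemma}\label{lem:first}
If $\lambda>0$ and $V$ minimizes $L_\lambda$, then some $u$ as above satisfies (C1), (C2), and $X\in\partial u_\theta(V)$ almost surely.
\end{lemma}

\begin{proof}
Since $L_\lambda(V)<\infty$, the vector $V$ is square integrable and $(\theta,V)$ has a density with respect to $\pi\otimes\nu$. In this proof $f$ denotes that density. The variable
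$$\ell=\tfrac12|X-V|^2+\lambda\log f(\theta,V)$$
is integrable. Let $a(t,x)$ be a real Borel version of $\E[\ell\,|\,\theta=t,X=x]$. We perturb the encoder twice. Each time we use that $I(\theta;Y)$ is at most the relative entropy of $P_{\theta Y}$ with respect to $\pi\otimes\nu'$, for any law $\nu'$.

\emph{Step 1: moving mass among existing messages.} Let $V'\sim\nu$ be independent of $(\theta,X,V)$, and let $A$ be the event
$$\tfrac12|X-V'|^2+\lambda\log f(\theta,V')<a(\theta,X).$$
On $A$, replace $V$ by $V'$ with probability $s$. The pair formed by $\theta$ and the new output has density $f_s=f+s(q-kf)$ with respect to $\pi\otimes\nu$, where $q=\mathbb P(A|\theta,V')$ and $k=\mathbb P(A|\theta,V)$ are viewed as functions of $(t,y)$. The new leakage is at most $\int f_s\log f_s$, with equality at $s=0$.

The function $z\log z$ is convex and $0\le f_s\le f+1$. By monotone convergence of difference quotients, the right derivative of this bound at $0$ is $\int(q-kf)\log f\in[-\infty,\infty)$. Optimality therefore gives
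$$\E\big[1_A\big(\tfrac12|X-V'|^2+\lambda\log f(\theta,V')-\ell\big)\big]\ge0.$$
Since $A$ depends only on $(\theta,X,V')$, we may replace $\ell$ by $a(\theta,X)$. The integrand is then negative on $A$, so $\mathbb P(A)=0$. In particular, $f>0$ almost everywhere.

\emph{Step 2: the potential.} Define
$$\psi_t(y)=\esssup_{x\sim\mu_t}\big(a(t,x)-\tfrac12|x-y|^2\big)\in(-\infty,\infty]$$
and $u_t(y)=\psi_t(y)+|y|^2/2$. These functions are jointly Borel, because $\psi_t(y)>c$ exactly when the bracket exceeds $c$ with positive $\mu_t$-probability.

Let $\Gamma_t$ be the support of the law of $(x,a(t,x)-|x|^2/2)$ under $\mu_t$. Then $u_t(y)=\sup_{(x,c)\in\Gamma_t}(x\cdot y+c)$. Thus $u_t$ is convex, and almost surely
\begin{equation}\label{eq:min}
a(\theta,X)\le\tfrac12|X-y|^2+\psi_\theta(y)\quad\text{for all }y.
\end{equation}
Step 1 gives $\psi\le\lambda\log f$ almost everywhere. Hence
$$a(\theta,X)\le\tfrac12|X-V|^2+\psi_\theta(V)\le\ell .$$
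The outer terms have the same expectation, so both inequalities are almost sure equalities. The second, together with $f>0$, gives (C2). The first says that $V$ minimizes the right side of (\ref{eq:min}), that is, $X\in\partial u_\theta(V)$.

\emph{Step 3: adding a new message.} Fix $y\in\R^d$ and a bounded Borel $w\ge0$ with $\E w(\theta,X)=1$. For small $s$, with probability $sw(\theta,X)$, replace $V$ by a new symbol $*$ that is mapped to $y$. Put $g=\E[w|\theta]$ and $k=\E[w|\theta,V]$. Taking $\nu'=(1-s)\nu+s\delta_*$ bounds the new leakage by
$$\int f(1-sk)\log\frac{f(1-sk)}{1-s}\,d\pi\,d\nu+s\,\E[g\log g].$$
This bound is exact at $s=0$, and its derivative there is $\E[g\log g]-\E[w\log f(\theta,V)]$. Optimality yields
\begin{equation}\label{eq:new}
\E\big[w\big(a(\theta,X)-\tfrac12|X-y|^2\big)\big]\le\lambda\E[g\log g].
\end{equation}

For integers $j,m\ge1$, set $r(t)=\min\{\psi_t(y),j\}-1/j$ and
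\begin{align*}
B_t&=\{x:a(t,x)-\tfrac12|x-y|^2>r(t)\},\\
T_m&=\{t:\mu_t(B_t)\ge1/m,\ |r(t)|\le m\}.
\end{align*}
Then $T_m\uparrow\Theta$, so $c_m=\int_{T_m}e^{r/\lambda}d\pi$ is positive for large $m$. Choose
$$w(t,x)=\frac{1_{T_m}(t)\,1_{B_t}(x)\,e^{r(t)/\lambda}}{c_m\,\mu_t(B_t)}.$$
The left side of (\ref{eq:new}) is at least $\E[gr]$, and the right side equals $\E[gr]-\lambda\log c_m$. Hence $c_m\le1$. Letting $m\to\infty$ and then $j\to\infty$ proves (C1).

By (C1), for almost every $t$ the function $u_t$ is finite on $\mathbb Z^d$, and hence everywhere by convexity. Set $u_t=0$ for the remaining $t$.
\end{proof}

Write $G_t=e^{u_t/\lambda}$ and $G(y)=e^{|y|^2/(2\lambda)}$. With $e_1,\dots,e_d$ the standard basis, define the discrete Laplacian
$$\Delta_jg(y)=j^2\sum_{i=1}^d\big[g(y+\tfrac{e_i}{j})+g(y-\tfrac{e_i}{j})-2g(y)\big].$$

\begin{lemma}\label{lem:second}
Under (C1) and (C2), for $\nu$-almost every $y$,
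\begin{equation}\label{eq:second}
\int\liminf_{j\to\infty}\Delta_jG_t(y)\,\pi(dt)\le\Delta G(y).
\end{equation}
In particular, $u_\theta$ is differentiable at $V$ almost surely.
\end{lemma}

\begin{proof}
We have $\int G_t\,\pi(dt)\le G$ everywhere, with equality $\nu$-almost everywhere. At a point of equality, $\int\Delta_jG_t(y)\pi(dt)\le\Delta_jG(y)$. Each $G_t$ is convex, so the integrands are nonnegative, and Fatou's lemma gives (\ref{eq:second}). If a partial derivative of $u_t$ fails to exist at $y$, then $\Delta_jG_t(y)\to\infty$. Now apply (F1).
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{th:main}
Let $X$ be square integrable and $0<\eps<\emax$.
\begin{itemize}
\item[(a)] A square integrable $V$ is an equilibrium if and only if $I(\theta;V)=\eps$ and $V$ has a certificate $(\lambda,u)$. Any $\lambda$ with $-2\lambda\in\partial D(\eps)$ can be used. In particular, $X$ is a function of $(\hat X,\theta)$ at every equilibrium.
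\item[(b)] For every equilibrium with certificate $(\lambda,u)$ and every $\xi\in\R^d$,
$$\E\big[e^{\xi\cdot(X-\hat X)}\,\big|\,\hat X\big]\le e^{\lambda|\xi|^2/2}\quad\text{almost surely}.$$
One may take $\lambda\le d\sigma^2/(2\eps)$.
\item[(c)] If the source is regular, the equilibrium is unique and deterministic, with
$$\hat X=\nabla u_\theta^*(X),\qquad X=\nabla u_\theta(\hat X).$$
Moreover, $\hat X$ has a Lebesgue density.
\end{itemize}
\end{theorem}

\begin{remark}
For regular sources, every feasible encoder that leaves $\hat X$ random given $(X,\theta)$ is therefore strictly suboptimal, and so is every quantizer. This contrasts with the quantized equilibria of \cite{CS}, and with the discrete reconstructions common in rate-distortion theory \cite{Rose}.
\end{remark}

\begin{remark}
Regularity cannot be dropped from (c). If $(X,\theta)$ takes finitely many values, deterministic encoders attain only finitely many leakages, so randomization is necessary at all other levels in $(0,\emax)$. Positive leakage cannot be dropped from (b). If $X=\theta+W$ with independent centered summands, then at $\eps=0$ every feasible $V$ has distortion $\E|\theta|^2+\E|W-V|^2$. The equilibrium error is then $\theta$, which may have heavy tails.
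\end{remark}

\begin{proof}
(a) Necessity follows from Lemmas \ref{lem:basic}--\ref{lem:second}. Conversely, let a square integrable $V$ with finite leakage have a certificate. Take any $V'$ with $L_\lambda(V')<\infty$, realized on the same probability space. Convexity and (C3) give
\begin{multline*}
\tfrac12|X-V'|^2+\lambda\log f(\theta,V')\\
\ge\tfrac12|X-V|^2+\lambda\log f(\theta,V).
\end{multline*}
The right side is integrable, with mean $L_\lambda(V)$ by (C2). The Donsker--Varadhan inequality and (C1) give
\begin{align*}
\E\log f(\theta,V')&\le I(\theta;V')+\log\textstyle\int f\,d\pi\,dP_{V'}\\
&\le I(\theta;V').
\end{align*}
Hence $L_\lambda(V')\ge L_\lambda(V)$, and $V$ is an equilibrium at level $I(\theta;V)$. This direction holds at any finite level.

(b) Let $y$ be a point where (C1) is an equality and $u_t$ is differentiable for almost every $t$. Convexity gives
$$f(t,y+\lambda\xi)\ge f(t,y)\,e^{\xi\cdot(\nabla u_t(y)-y)-\lambda|\xi|^2/2}.$$
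Integrating and using (C1),
\begin{equation}\label{eq:subg}
\int e^{\xi\cdot(\nabla u_t(y)-y)}f(t,y)\,\pi(dt)\le e^{\lambda|\xi|^2/2}.
\end{equation}
This is the claim, since $f(\cdot,y)\pi$ is the law of $\theta$ given $\hat X=y$. The bound on $\lambda$ is in Lemma \ref{lem:basic}.

(c) By (C3), $\hat X\in\partial u^*_\theta(X)$. Regularity and (F1) give $\hat X=\nabla u_\theta^*(X)$. So every equilibrium kernel is almost surely a point mass. The average of two equilibrium kernels is again an equilibrium kernel, so the two coincide.

It remains to prove that $\hat X$ has a density. Let $\nu_t$ be its law given $\theta=t$. Since $e^z-1\ge z$, we have $\Delta_jG_t\ge G_t\Delta_ju_t/\lambda$. By Lemma \ref{lem:second} and Lebesgue's differentiation theorem, almost every realization $(t,x,y)$ of $(\theta,X,\hat X)$ has the following properties: $x=\nabla u_t(y)$; $\mu_t(B(x,\rho))=O(\rho^d)$ as $\rho\downarrow0$; and $\Delta_ju_t(y)\le C$ for infinitely many $j$, for some $C=C(t,y)>0$.

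For such a $j$, the nonnegative convex function
$$\beta(\eta)=u_t(y+\eta)-u_t(y)-x\cdot\eta$$
is at most $C/j^2$ at the points $\pm e_i/j$. Their convex hull contains $B(0,2\rho)$, where $\rho=1/(2j\sqrt d)$. Hence every subgradient of $\beta$ on $B(0,\rho)$ has norm at most $C/(j^2\rho)=4dC\rho$. Since $\nabla u_t$ carries $\nu_t$ to $\mu_t$,
$$\nu_t(B(y,\rho))\le\mu_t(B(x,5dC\rho))=O(\rho^d)$$
along a sequence $\rho\downarrow0$. By (F4), $\nu_t$ has no singular part for almost every $t$. Thus $\nu$ has a density.
\end{proof}

\subsection{Linear Equilibria}
Uniqueness and the absence of noise thus hold well beyond the Gaussian case. We next show that linearity is much more restrictive.

\begin{theorem}\label{th:lin}
(a) Let the source be regular and $0<\eps<\emax$. Suppose that the equilibrium is $\hat X=BX+b(\theta)$ for a matrix $B$ and a Borel map $b$, and let $(\lambda,u)$ be a certificate. Then $B$ is invertible, $H=\Id-B^{-1}$ is symmetric with $0\preceq H\prec\Id$, and $X-\hat X\sim\mathcal N(0,\lambda H)$ is independent of $\hat X$.

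(b) Conversely, suppose that $X=V+Z$, where $Z\sim\mathcal N(0,\lambda H)$ is independent of $V$, $\lambda>0$, and $0\preceq H\prec\Id$. Suppose that $S=HV+Z$ is a function $s(\theta)$, and that $V-S-\theta$ is a Markov chain. Then $V=(\Id-H)^{-1}(X-s(\theta))$ is an equilibrium at level $I(V;S)$.
\end{theorem}

\begin{proof}
(a) The conditional laws of $\hat X$ given $\theta$ have densities, so $B$ is invertible. With $s=-B^{-1}b$, conditions (C2) and (C3) give
\begin{equation}\label{eq:aff}
\nabla u_t(y)=(\Id-H)y+s(t)\quad \pi\otimes\nu\text{-a.e.}
\end{equation}
Choose a set $F$ of full $\nu$-measure on which (C1) is an equality and (\ref{eq:aff}) holds for almost every $t$. Since $\nu$ has a density, we may assume that every point of $F$ is a Lebesgue density point of $F$.

For $y,y+\eta\in F$ and almost every $t$, convexity gives
\begin{equation}\label{eq:sand}
0\le u_t(y+\eta)-u_t(y)-\nabla u_t(y)\cdot\eta\le\eta\cdot(\Id-H)\eta .
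\end{equation}
Therefore, with a remainder that is uniform in $t$,
$$f(t,y+\eta)=f(t,y)\,e^{(s(t)-Hy)\cdot\eta/\lambda+O(|\eta|^2)}.$$
For a polynomial $p$, put $M_p(y)=\int p(s(t))f(t,y)\pi(dt)$. By (\ref{eq:subg}), $s$ has all exponential moments under $f(\cdot,y)\pi$. So we may expand under the integral:
\begin{multline*}
M_p(y+\eta)=M_p(y)+O(|\eta|^2)\\
+\frac1\lambda\sum_i\eta_i\big(M_{s_ip}(y)-(Hy)_iM_p(y)\big).
\end{multline*}
At a density point, a first-order expansion along $F$ is unique. Hence, if $M_p$ agrees on $F$ with a polynomial $m_p$, then
\begin{equation}\label{eq:rec}
M_{s_ip}=(Hy)_i\,m_p+\lambda\,\partial_im_p\quad\text{on }F.
\end{equation}

Starting from $M_1=1$, this recursion determines all moments of $s(\theta)$ given $\hat X=y$. The mean is $Hy$ and the covariance is $\lambda H$, so $H$ is symmetric and $H\succeq0$. By Gaussian integration by parts, the moments of $\mathcal N(Hy,\lambda H)$ also satisfy (\ref{eq:rec}). A Gaussian law is determined by its moments. Thus $X-\hat X=s(\theta)-H\hat X$ has conditional law $\mathcal N(0,\lambda H)$ given $\hat X$.

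Finally, (\ref{eq:sand}) at a density point gives $\Id-H\succeq0$, and this matrix is invertible.

(b) The density of $\mathcal N(Hy,\lambda H)$ with respect to $\mathcal N(0,\lambda H)$ is
\begin{equation}\label{eq:lik}
s\mapsto\exp\big((s\cdot y-\tfrac12y\cdot Hy)/\lambda\big).
\end{equation}
Let $\zeta(s)$ be its average over $y\sim\nu$. Then $0<\zeta(S)<\infty$ almost surely. Put
$$u_t(y)=\tfrac12y\cdot(\Id-H)y+s(t)\cdot y-\lambda\log\zeta(s(t)).$$
Condition (C1) holds with equality, (C2) follows from the Markov property, and (C3) reads $X=(\Id-H)V+S$. The leakage $I(V;S)$ is finite because $V$ is square integrable. The sufficiency proof of Theorem \ref{th:main}(a) applies.
\end{proof}

Part (b) is analogous to the equality condition in Shannon's lower bound; compare \cite{RFD}. The following corollary covers, after centering, all jointly Gaussian vectors for which the covariance of $X$ given $\theta$ is nonsingular.

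\begin{corollary}\label{cor:gauss}
Let $X=m(\theta)+W$, where $m(\theta)$ is centered Gaussian and $W\sim\mathcal N(0,\Sigma)$ is independent of $\theta$, with $\Sigma\succ0$. Let $C$ be the covariance of $X$, and let $0<\eps<\emax$. There is exactly one pair $(\lambda,H)$ with $\lambda>0$, $0\preceq H\prec\Id$ and $K:=C-\lambda H\succ0$ such that
\begin{equation}\label{eq:ric}
\begin{aligned}
(\Id-H)\Sigma^{-1}(\Id-H)&=K^{-1}+H/\lambda,\\
\det(\Id+KH/\lambda)&=e^{2\eps}.
\end{aligned}
\end{equation}
The unique equilibrium has distortion $\lambda\tr H$ and is
\begin{equation}\label{eq:gsol}
\hat X=K(K+\lambda\Id)^{-1}m(\theta)+(\Id-H)^{-1}W.
\end{equation}
\end{corollary}

\begin{proof}
To prove existence we may take $\theta=m(\theta)$, which leaves $C$, $\Sigma$ and $\emax$ unchanged. Replace $(\theta,X,\hat X)$ by the Gaussian vector with the same first two moments. The distortion is unchanged, and the leakage does not increase, by the maximum entropy property. By Theorem \ref{th:main}(c), the equilibrium is therefore jointly Gaussian with the source and deterministic, hence linear.

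Take $\lambda,H$ from Theorem \ref{th:lin}(a). The covariance of $\hat X$ is $K$, which is nonsingular because $\hat X$ has a density. Its covariance given $\theta$ is
$$R=(\Id-H)^{-1}\Sigma(\Id-H)^{-1}.$$
The Hessian of $\log f(t,\cdot)$ is $K^{-1}-R^{-1}$ by (C2), and $-H/\lambda$ by (\ref{eq:aff}). Together with $e^{2\eps}=\det(KR^{-1})$, this proves (\ref{eq:ric}).

Conversely, take a solution, and independent $V\sim\mathcal N(0,K)$ and $Z\sim\mathcal N(0,\lambda H)$. Put $X'=V+Z$ and $S=HV+Z$. By (\ref{eq:lik}) and Bayes' rule, $V$ given $S$ has covariance $(K^{-1}+H/\lambda)^{-1}=R$ and mean $RS/\lambda$. Hence $X'=(\Id-H)V+S$ has conditional covariance $\Sigma$ and conditional mean
$$m'=(\Id+\lambda K^{-1})RS/\lambda .$$
So $(X',m')$ has the law of $(X,m(\theta))$, and $S$ is an invertible linear function of $m'$. Expressing $V$ in terms of $(X',m')$ gives (\ref{eq:gsol}). Since $W$ is independent of $\theta$, the Markov condition of Theorem \ref{th:lin}(b) holds, and (\ref{eq:gsol}) is the equilibrium at level $\eps$. Its coefficient of $W$ determines $H$, and then $\lambda\tr H=D(\eps)>0$ determines $\lambda$.
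\end{proof}

For example, let $C=\sigma^2\Id$ and $\Sigma=\sigma^2\sin^2\!\phi_0\,\Id$, with $0<\phi_0<\pi/2$. Put $\phi=\arcsin e^{-\eps/d}$ and $\delta=\phi-\phi_0$. Substitution shows that (\ref{eq:ric}) is solved by
$$\lambda=\sigma^2\sin\delta\cos\delta\tan\phi,\qquad H=\frac{\tan\delta}{\tan\phi}\,\Id,$$
so that
\begin{equation}\label{eq:iso}
D(\eps)=d\sigma^2\sin^2\big(\arcsin e^{-\eps/d}-\phi_0\big).
\end{equation}
For $d=1$ this recovers \cite[Theorem 2]{ALB}.\footnote{In the notation of \cite{ALB}, $D_P=r\sigma_X^2e^{-2\eps}$, and (\ref{eq:gsol}) gives $\alpha=-\rho/r+\sqrt{(1-\rho^2/r)(\sigma_X^2/D_P-1/r)}$. The last factor is printed there with the opposite sign. The quadratic equation in its proof gives the sign shown here.} That theorem also has a converse, which parallels the two-SNR characterization of linear estimation in \cite{AVR}.

\begin{corollary}\label{cor:two}
Let $X$ and $\theta$ be scalars, with the source regular.

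(i) The equilibrium at $\eps\in(0,\emax)$ is affine in $(X,\theta)$ if and only if the following holds: $X=V+Z$ with $Z$ a centered nondegenerate Gaussian independent of $V$; $\theta$ is an invertible affine function of $HV+Z$ for some $H\in(0,1)$; and $\eps=I(V;HV+Z)$.

(ii) It is affine at two distinct levels in $(0,\emax)$ if and only if $(X,\theta)$ is jointly Gaussian. One level does not suffice.
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{th:lin}. Indeed, $\lambda H=D(\eps)>0$, so the affine function $s(\theta)=HV+Z$ is nonconstant and hence invertible.

For (ii), Gaussian pairs are covered by Corollary \ref{cor:gauss}. Conversely, let $X=V_1+Z_1=V_2+Z_2$ be the decompositions at two levels. Since $Z_2$ is affine in $(X,\theta)$, we have $Z_2=aV_1+bZ_1+c$. If $a=0$, then $c=0$ and
$$0=\E[Z_2V_2]=b(1-b)\E Z_1^2.$$
This is impossible, since the two distortions are positive and distinct. So $a\ne0$. The characteristic function of $aV_1$ is a quotient of Gaussian characteristic functions. Hence $V_1$ is Gaussian, and so is $(X,\theta)$.

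Finally, construct a source as in (i) with $V$ uniform on an interval. It is regular and not Gaussian. By Theorem \ref{th:lin}(b), $V$ is an equilibrium. Its leakage and distortion are both positive, so its level lies in $(0,\emax)$.
\end{proof}

\subsection{The Gaussian Source as the Worst Case}
We finally show that (\ref{eq:iso}) bounds the distortion of non-Gaussian sources. A transport inequality of a similar kind, with information constrained between the two coupled variables, appears in \cite{BWO}.

For a regular source with $h(X|\theta)>-\infty$, define $\phi_0\in(0,\pi/2]$ and $\delta(\eps)\in[0,\pi/2]$ by
\begin{align*}
h(X|\theta)&=\tfrac d2\log(2\pi e\,\sigma^2\sin^2\phi_0),\\
D(\eps)&=d\sigma^2\sin^2\delta(\eps).
\end{align*}
The maximum entropy property shows that $\phi_0$ exists and that $\emax\le-d\log\sin\phi_0$.

\begin{theorem}\label{th:worst}
Let the source be square integrable and regular, with $h(X|\theta)>-\infty$.
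\begin{itemize}
\item[(a)] The function
$$Q(\eps)=\frac{e^{-\eps/d}-\sin\phi_0\cos\delta(\eps)}{\sin\delta(\eps)}$$
is nondecreasing on $(0,\emax)$.
\item[(b)] For all $\eps\ge0$,
$$D(\eps)\le d\sigma^2\sin^2\big([\arcsin e^{-\eps/d}-\phi_0]_+\big).$$
\item[(c)] Fix $0<\eps<-d\log\sin\phi_0$. Equality holds in (b) if and only if $X=m(\theta)+W$, where $W$ is independent of $\theta$, and $m(\theta)$ and $W$ are Gaussian with covariances proportional to $\Id$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $\eps\in(0,\emax)$ at which $D$ is differentiable. Let $V$ be the equilibrium, with a certificate in which $\lambda=-D'(\eps)/2$. By Theorem \ref{th:main}(c), $V$ has a density $q$. So $A=\nabla^2u_\theta(V)$ exists almost surely, by (F2). At points with a second-order expansion,
$$\lim_j\Delta_jG_t=G_t\big(\tr\nabla^2u_t/\lambda+|\nabla u_t|^2/\lambda^2\big),$$
while $\Delta G=G\,(d/\lambda+|y|^2/\lambda^2)$. Multiply (\ref{eq:second}) by $\lambda/G(y)$ and integrate against $\nu$. Since $\E|X|^2-\E|V|^2=D$, we obtain
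\begin{equation}\label{eq:trace}
\tfrac1d\E\tr A\le\kappa:=1-\frac{D}{d\lambda}.
\end{equation}

Let $p_t$ be the density of $\mu_t$. By (F3), applied given $\theta$,
$$-\log p_\theta(X)=-\log q(V)-\log f(\theta,V)+\log\det A.$$
The left side and $\log f(\theta,V)$ are integrable. The other two terms have integrable positive parts, by $\E|V|^2<\infty$ and (\ref{eq:trace}). Hence all terms are integrable.

The total variance of $V$ is $d\sigma^2\cos^2\delta$. The maximum entropy property, the arithmetic-geometric mean inequality, Jensen's inequality and (\ref{eq:trace}) give
\begin{align}
h(X|\theta)&=h(V)-\eps+\E\log\det A\nonumber\\
&\le\tfrac d2\log(2\pi e\,\sigma^2\cos^2\delta)-\eps+d\log\kappa.\label{eq:ent}
\end{align}
Thus $\kappa>0$ and $\sin\phi_0\le\kappa e^{-\eps/d}\cos\delta$.

Now $\lambda=-d\sigma^2\delta'\sin\delta\cos\delta$, so $\delta'<0$ and $\kappa=1+\tan\delta/(d\,\delta')$. Differentiating $Q$ gives
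\begin{equation}\label{eq:Q}
Q'\sin^2\delta=-\delta'\big(\kappa e^{-\eps/d}\cos\delta-\sin\phi_0\big)\ge0.
\end{equation}
On $(0,\emax)$, the function $D$ is convex with values in $(0,d\sigma^2)$. So $Q$ is locally Lipschitz, and (a) follows.

(b) We may assume $\emax>0$, so that $\phi_0<\pi/2$. By (a), on $(0,\emax)$,
$$Q(\eps)\ge Q(0+)=\frac{1-\sin\phi_0\cos\delta(0)}{\sin\delta(0)}\ge\cos\phi_0 ,$$
where the last step is $\sin(\phi_0+\delta(0))\le1$. Rearranging,
$$\sin(\phi_0+\delta(\eps))\le e^{-\eps/d}<1.$$
Since $\delta$ is continuous and $\delta(\emax)=0$, the angle $\phi_0+\delta(\eps)$ stays below $\pi/2$. This proves the bound on $(0,\emax)$. It extends to $0$ by continuity, and $D=0$ for $\eps\ge\emax$.

(c) Sufficiency is (\ref{eq:iso}). If equality holds at $\eps$, then $\eps<\emax$ and $Q(\eps)=\cos\phi_0$. So $Q$ is constant on $(0,\eps]$. Pass to a smaller positive level at which $D$ is differentiable. By (\ref{eq:Q}), equality holds in (\ref{eq:ent}) at that level. Therefore $V$ is Gaussian with covariance $\sigma^2\cos^2\delta\,\Id$, we have $A=\kappa\Id$ almost surely, and (\ref{eq:second}) is an equality for $\nu$-almost every $y$.

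Now $\nu$ is equivalent to Lebesgue measure, so $\int G_t\,\pi(dt)=G$ almost everywhere. The distributional Laplacians of the $G_t$ are thus nonnegative measures with average $\Delta G(y)\,dy$. By (F2) and equality in (\ref{eq:second}), their absolutely continuous parts already have this average. Hence, for almost every $t$, the Laplacian of $G_t$ has no singular part, and neither does its positive semidefinite Hessian.

It follows that $\nabla u_t=\lambda\nabla G_t/G_t$ is weakly differentiable with derivative $\kappa\Id$. So $\nabla u_t(y)=\kappa y+s(t)$, and $X=\kappa V+s(\theta)$.

By Theorem \ref{th:lin}(a), $X$ is the sum of $V$ and an independent isotropic Gaussian vector, so $X$ is isotropic Gaussian. Given $\theta=t$, the density $f(t,y)q(y)$ of $V$ is Gaussian, with a covariance that is proportional to $\Id$ and does not depend on $t$. Hence $W=X-\E[X|\theta]$ is isotropic Gaussian and independent of $\theta$. Dividing characteristic functions shows that $m(\theta)=\E[X|\theta]$ is isotropic Gaussian too.
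\end{proof}

\section{Conclusion}
We have separated the conclusions of the scalar Gaussian theorem of \cite{ALB} according to what they require. At intermediate leakage levels, uniqueness and the absence of noise hold for all square integrable sources with conditional densities. Among scalar pairs of this kind, linearity at two levels characterizes the Gaussian law. The Gaussian distortion formula remains valid as a sharp upper bound for a given variance and finite conditional entropy. For a general source, our conditions characterize the encoder but do not give it in closed form. We have not treated the compression and noisy channel settings of \cite{ALB}, and extending the certificate to them is a natural next step.

\end{document}
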